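# Zero-sum repeated games: A transition graph on which the asymptotic value fails for every choice of probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziliotto [*Ann. Probab.* **44** (2016) 1107–1133] showed that a zero-sum repeated game with symmetric information may have no asymptotic value. His example depends on an exact relation between its transition probabilities. We show that no such relation is needed. We construct a finite transition graph, with payoffs in $\{0,1\}$, such that for every assignment of positive probabilities to its arrows, known to the players, the $n$-stage and discounted values have lower limit $0$ and upper limit $1$. The horizons along which these limits are attained are the same for all assignments. The players have two actions, move alternately and receive no signal about the state. The probabilities may even depend on the whole past, provided that at stage $m$ they are at least $cm^{-\alpha}$ for some $c>0$ and $\alpha<1$. No graph has this property for any $\alpha>1$.

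## Notations

We write $\mathbb N:=\{0,1,2,\dots\}$, and $\Delta(K)$ for the set of probabilities on a finite set $K$.

The length of a word $w$ is $|w|$. In regular expressions, a star means zero or more repetitions.

For positive quantities, $f\asymp f'$ means that $f/f'$ is bounded and bounded away from $0$.

The *tower sequence* is defined by $t_0:=0$ and $t_{j+1}:=2^{t_j}$.

## Introduction

In a zero-sum repeated game with symmetric information, two players control a hidden state in a finite set, and both observe the past actions and a public signal. Let $v_n$ be the value of the $n$-stage game and $v_\lambda$ that of the $\lambda$-discounted game. Mertens (1987) conjectured, in a more general model, that $(v_n)$ and $(v_\lambda)$ have a common limit, called the asymptotic value. He also conjectured that Player 1 can guarantee this limit in long games if she knows everything that Player 2 knows.

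Ziliotto (2016a) refuted both conjectures with a seven-state game in which $(v_\lambda)$ has $1/2$ and $5/9$ as limit points. Variants appear in Sorin and Vigeral (2015), Ziliotto (2016b) and Chatterjee et al. (2026). The closest to our result is that of Renault and Ziliotto (2020). For each $\varepsilon>0$, they obtain a game with payoffs in $[0,1]$ whose discounted value oscillates from below $\varepsilon$ to above $1-\varepsilon$. They derive from it a nonzero-sum example that is robust to perturbations of the payoffs. For oscillations in games with compact action sets, see Vigeral (2013).

Robustness to the *transition probabilities* is a different matter. In the seven-state game, each player trades waiting time against a risk of absorption, and the value oscillates because the two trade-offs have exactly the same exponent. After almost any small change in the positive probabilities, the discounted value at the initial state converges (Proposition 3.1). This suggests a weaker form of the first conjecture.

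**Question.** Fix the states, actions and signals, and the set of transitions that have positive probability. Does the asymptotic value exist for almost every choice of the payoffs and of the positive probabilities?

Impossible transitions must be kept impossible, because games in which all transitions are positive have an asymptotic value [Chatterjee et al. (2025, 2026)].

We answer the question in the negative. Our main result, Theorem 2.7, provides **one finite graph, with payoffs in $\{0,1\}$, such that for every choice of positive probabilities on its arrows,**
$$
\lim_{j\to\infty}v_{t_{2j+1}}=\lim_{j\to\infty}v_{1/t_{2j+1}}=1,
\qquad
\lim_{j\to\infty}v_{t_{2j}}=\lim_{j\to\infty}v_{1/t_{2j}}=0 .
$$
As usual, the players know the probabilities. The example has three further features.

- The oscillation covers the whole range of payoffs. In particular, the maxmin is $0$ although $\limsup v_n=1$.
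- The players are state-blind *and* move alternately. They take turns multiplying a probability vector by one of two stochastic matrices, so neither signals nor mixed strategies play any role. The earlier finite examples that we know use either random signals or simultaneous moves. With a single player the asymptotic value exists [Rosenberg, Solan and Vieille (2002)].
- The probabilities may change with the stage and with the history. They may even vanish like $m^{-\alpha}$ at stage $m$, for any $\alpha<1$. The threshold $1$ cannot be raised (Proposition 3.2).

Our graph is much larger than the seven-state one, and we have not tried to reduce it.

From Ziliotto (2016a) we keep the outer structure: two alternating phases, each of which one player wants to leave at a small risk of absorption. Inside a phase, we replace the prescribed probabilities by the classical rule of divide and choose. One player divides the probability of a hidden event into two parts, and the other decides which part goes where. The division uses the interval algorithm of Han and Hoshi (1997). The resulting inequalities are enough to check a computation with counters, through a version of the equality test of Freivalds (1981). That test was applied to counter machines by Condon and Lipton (1989). Properties that hold for all probabilities with a given support were studied for probabilistic automata by Fijalkow, Gimbert, Horn and Oualhadj (2014). Our Theorem 4.2 is an analogue of their inseparability theorem for the value 1 problem.

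Section 1 presents the model. Section 2 contains the example and the proof of the main theorem. Section 3 studies perturbations that restore convergence. Section 4 treats perturbed and observed payoffs, and shows that no algorithm separates the graphs on which the values always converge from those on which they never do.

## 1. Games on a transition graph

### 1.1. The model

Let $A:=\{0,1\}$ be the action set. A *transition graph* $\mathcal G$ consists of:

- a finite state space $K$ and an initial state $k_1$;
- a payoff function $g:K\to[0,1]$;
- a nonempty set of successors $E(k,a)\subset K$ for each $(k,a)\in K\times A$.

A *transition function* on $\mathcal G$ is a map $q:K\times A\to\Delta(K)$ such that the support of $q(k,a)$ is exactly $E(k,a)$. More generally, a *transition law* is a sequence of maps $q_m:(K\times A)^m\to\Delta(K)$, $m\ge1$, such that the image of a history ending with $(k,a)$ has support $E(k,a)$. Let $\delta_q(N)$ be the smallest positive probability that appears in $q_1,\dots,q_N$.

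**Definition 1.1.** A transition law $q$ is *admissible* if there exist $c>0$ and $\alpha\in[0,1)$ such that $\delta_q(N)\ge cN^{-\alpha}$ for all $N\geq 1$.

Every transition function is an admissible law.

In the game $\Gamma(q)$, both players know $\mathcal G$ and $q$. The action $a_m$ of stage $m$ is chosen by Player 1 if $m$ is odd, and by Player 2 if $m$ is even. The stage payoff is $g(k_m)$, and $k_{m+1}$ is drawn from $q_m(k_1,a_1,\dots,k_m,a_m)$. The players observe the actions and nothing else. Player 1 maximizes and Player 2 minimizes.

When $q$ is a transition function and the state records whose turn it is, this is a state-blind repeated game in the sense of Ziliotto (2016a).

### 1.2. Equivalent game with perfect information

The law $p_m\in\Delta(K)$ of $k_m$ is determined by $a_1,\dots,a_{m-1}$, so both players can compute it. Hence $\Gamma(q)$ is equivalent to a deterministic game with perfect information and stage payoff
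$$g_m:=\sum_{k\in K}p_m(k)g(k).$$
The $n$-stage game has payoff $\frac1n\sum_{m\le n}g_m$, and the $\lambda$-discounted game has payoff $\sum_{m\ge1}\lambda(1-\lambda)^{m-1}g_m$. Both have a value in pure strategies, by backward induction and truncation. We denote these values by $v_n$ and $v_\lambda$, and consider only pure strategies from now on.

**Definition 1.2.** The game $\Gamma(q)$ has an *asymptotic value* if $(v_n)$ and $(v_\lambda)$ converge to the same limit as $n\to\infty$ and $\lambda\to0$.

This definition concerns only the initial state $k_1$. When it fails, so does the usual definition, which requires convergence for every initial belief.

## 2. A graph on which the values never converge

We associate a transition graph to any two regular languages, one for each player. We then show that the values are governed by the lengths of certain words in these languages. The languages are chosen at the end of the section.

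### 2.1. Words and counters

Consider the twelve letters $u_c,d_c,z_c$, where $c\in\{1,2,3,4\}$. They stand for increasing counter $c$, decreasing it, and asserting that it is zero. Counters start at $0$ and take values in $\mathbb Z$.

**Definition 2.1.** A word $w$ is *valid* if, for each $c$, the letters $u_c$ and $d_c$ occur equally often in $w$, and also in each prefix of $w$ that ends with $z_c$. The *spectrum* of a language $\mathcal L$ is
$$\operatorname{Sp}(\mathcal L):=\{4|w| : w\in\mathcal L,\ w\text{ valid}\}.$$

### 2.2. Description of the example

Fix regular languages $\mathcal L_1$ and $\mathcal L_2$. We describe the graph $\mathcal G(\mathcal L_1,\mathcal L_2)$ as a program that moves a hidden token. The token is in one of two absorbing states $0^*$ and $1^*$, or in one of the eighteen *cells*
$$R,\ S,\ G,\ B,\ T,\ U,\qquad X_c,\ Y_c,\ W_c\quad(1\le c\le4).$$
The first five are called the reserve, the safe, the good cell, the bad cell and the toll. The *mass* $[P]$ of a cell $P$ is the probability that it holds the token, given the past actions. We do not condition on nonabsorption.

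The program alternates between phases of Player 1 and phases of Player 2. In a phase of Player $i$, we call Player $i$ the *owner* and the opponent the *inspector*. The owner's *losing state* is $0^*$ if $i=1$, and $1^*$ if $i=2$. The payoff is $0$ in $0^*$ and $1$ in $1^*$. Before absorption, it is $0$ during the phases of Player 1 and $1$ during those of Player 2. The game starts with a phase of Player 1, with the token in $R$.

**Instructions.** There are three basic instructions. A token in a cell that is not mentioned stays where it is.

- $\mathrm{move}(P,Q)$. A token in $P$ goes to $Q$.
- $\mathrm{sort}(P,Q)$. The inspector decides whether or not to exchange the contents of $P$ and $Q$.
- $\mathrm{cut}(P,Q)$. First $\mathrm{move}(P,W_2)$ is executed. The owner then chooses repeatedly among three options, until choosing *stop*.
  - *Left*: a token in $W_3$ goes to $W_4$, and a token in $W_2$ goes at random to $W_2$ or $W_3$.
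  - *Right*: a token in $W_2$ goes to $W_1$, and a token in $W_3$ goes at random to $W_2$ or $W_3$.
  - *Stop*: a token in $W_1$ or $W_2$ goes to $P$, and a token in $W_3$ or $W_4$ goes to $Q$.

The options *left* and *right* contain the only random transitions of the graph. The cell $Q$ and the cells $W_c$ will always be empty when $\mathrm{cut}(P,Q)$ is called. Thus a cut divides the mass of $P$ between $P$ and $Q$.

The inspector is called *vigilant* if $[P]\le[Q]$ after every instruction $\mathrm{sort}(P,Q)$. Since the masses are known, the inspector can always be vigilant. The following abbreviations are named after their effect in that case:
$$
\begin{aligned}
\mathrm{least}(P,Q)&:\quad \mathrm{sort}(P,Q);\ \mathrm{move}(Q,R),\\
\mathrm{low}(P)&:\quad \mathrm{cut}(P,U);\ \mathrm{sort}(P,U);\ \mathrm{move}(U,R),\\
\mathrm{high}(P)&:\quad \mathrm{cut}(P,U);\ \mathrm{sort}(U,P);\ \mathrm{move}(U,R).
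\end{aligned}
$$
With a vigilant inspector, $\mathrm{least}(P,Q)$ leaves the smaller of the two masses in $P$. Likewise, $\mathrm{low}(P)$ leaves in $P$ at most half of its mass, and $\mathrm{high}(P)$ leaves at least half.

**Ticks.** The *tick* of a letter with index $c$ consists of the following instructions.

1. For $u_c$, execute $\mathrm{low}(X_c)$ twice. For $d_c$, execute $\mathrm{low}(Y_c)$ twice. For $z_c$, execute $\mathrm{least}(X_c,Y_c)$ and then $\mathrm{cut}(X_c,Y_c)$.
2. For each $c'\ne c$, execute $\mathrm{low}(X_{c'})$ and $\mathrm{low}(Y_{c'})$.
3. Execute $\mathrm{high}(B)$ once and $\mathrm{high}(T)$ twice.

**Rounds.** A *round* of Player $i$ has five parts.

- (a) Execute $\mathrm{cut}(G,T)$ and $\mathrm{sort}(G,T)$.
- (b) Execute $\mathrm{move}(G,X_1)$, $\mathrm{cut}(X_1,X_3)$, $\mathrm{cut}(X_1,X_2)$, $\mathrm{cut}(X_3,X_4)$, and then $\mathrm{cut}(X_c,Y_c)$ for each $c$.
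- (c) The owner spells a word $w\in\mathcal L_i$. After each letter, the tick of this letter is executed four times.
- (d) Execute $\mathrm{least}(X_c,Y_c)$ for each $c$, then $\mathrm{least}(X_1,X_c)$ for $c=2,3,4$, and then $\mathrm{move}(X_1,G)$.
- (e) Execute $\mathrm{high}(B)$ five times, and then $\mathrm{move}(T,B)$.

In (c), the program runs a deterministic finite automaton for $\mathcal L_i$, and the owner may end the word only in an accepting state. The word need not be valid. The *length* of the round is its number of ticks, $4|w|$.

**Attempts.** An *attempt* begins with $\mathrm{move}(R,G)$, $\mathrm{cut}(G,B)$ and $\mathrm{sort}(G,B)$. The owner then plays any number of rounds. Finally, $B$ is moved to the owner's losing state, and $G$ is moved to $S$. We call the two masses so moved the *loss* and the *gain* of the attempt.

**Phases.** In a *phase*, the owner makes any number of attempts. When the owner decides to finish, $R$ is moved to the owner's losing state, then $S$ is moved to $R$, and a phase of the other player begins. The owner may also stay forever in any of the loops above.

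**The graph.** The program has finitely many positions. At each position, one designated player selects one of at most thirteen options, which determines the next position and the possible moves of the token. We call this a *step*, and let it last eight stages. The four actions of the designated player select the option through a fixed surjection, and the token moves at the eighth stage.

A nonabsorbing state consists of a position, the actions already played in the current step, and a cell. This defines the finite graph $\mathcal G(\mathcal L_1,\mathcal L_2)$. The position is a function of the past actions, so both players know it.

Here is the idea of the construction. The owner receives the worst possible payoff, and therefore wants to bring almost all the mass to the safe and end the phase. The risk of doing so is measured by the ratio $[B]/[G]$ at the end of an attempt. A round can halve this ratio if its word is valid, and cannot reduce it otherwise. Because of the toll, a round of length $\ell$ leaves the ratio above $2^{-\ell}$. A small risk thus requires many long valid words. But long words make the gain small, so that many attempts are needed. A player whose spectrum has a large gap must choose between a comparatively high risk and an extremely long phase.

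### 2.3. What the inspector can enforce

The two lemmas of this subsection hold for every transition law.

**Lemma 2.2.** *Consider a completed round with word $w$ and length $\ell$, and assume that the inspector is vigilant. Let $x,b$ be the masses of $G,B$ before the round, and $x',b'$ their masses after it. Then*
$$
x'\le2^{-\ell-4}x,\qquad b'\ge2^{-\ell-5}b+2^{-2\ell-1}x. \tag{2.1}
$$
*If $w$ is not valid, then $x'\le2^{-\ell-5}x$.*

*Proof.* After (a), we have $[G]\le x/2\le[T]$. The instruction high is applied $\ell+5$ times to $B$ and $2\ell$ times to $T$. This gives the bound on $b'$.

Fix $c$. A *segment* runs from an instruction $\mathrm{cut}(X_c,Y_c)$ to the next instruction $\mathrm{least}(X_c,Y_c)$. Suppose that between these two instructions there are $a$ ticks of $u_c$, $a'$ ticks of $d_c$, and $e$ ticks of letters with another index. Let $s=s^X+s^Y$ be the division made by the cut, and let $s'$ be the mass of $X_c$ at the end of the segment. Vigilance gives
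$$s'\le2^{-2a-e}s^X\qquad\text{and}\qquad s'\le2^{-2a'-e}s^Y.$$
Hence $2^e(4^a+4^{a'})s'\le s$, that is,
$$
s'\le\frac{2^{-(a+a'+e)}}{2^{a-a'}+2^{a'-a}}\;s. \tag{2.2}
$$
The denominator is at least $2$. Since $a$ and $a'$ are multiples of $4$, it is at least $16$ when $a\ne a'$. In that case we call the segment *unbalanced*.

The mass left by one segment is the mass that is cut at the start of the next. The number of segments is one more than the number of ticks of $z_c$, and every other tick lies in exactly one segment. Let $s_c$ be the mass cut at the start of the first segment, and $r_c$ the mass left by the last. Multiplying the inequalities (2.2), we obtain
$$s_c\ge2^{\ell+1}r_c.$$
If some segment is unbalanced, we obtain $s_c\ge8\cdot2^{\ell+1}r_c$.

By (b) and (d), we have $\sum_cs_c\le x/2$ and $x'=\min_cr_c$. Therefore $4\cdot2^{\ell+1}x'\le x/2$, which is the first inequality in (2.1). If $w$ is not valid, some counter has an unbalanced segment. Then $11\cdot2^{\ell+1}x'\le x/2$, which implies the last assertion. ∎

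**Lemma 2.3.** *Let $h,H$ be positive integers such that the spectrum of the owner's language does not meet the open interval $(h/2,H)$. If the inspector is vigilant, every completed attempt satisfies*
$$\mathrm{gain}\le2^{3h/4}\cdot\mathrm{loss}+2^{-hH/4}.$$

*Proof.* Assume that $\mathrm{gain}>2^{3h/4}\cdot\mathrm{loss}$. The gain is then positive, so by (2.1) the ratio $\rho:=[B]/[G]$ is defined before and after each round. It starts at a value of at least $1$ and ends below $2^{-3h/4}$. By Lemma 2.2, a round of length $\ell$ changes it to
$$
\rho'\ge\rho/2+2^{3-\ell}, \tag{2.3}
$$
and $\rho'\ge\rho$ if the word is not valid.

Call a round *short* if its length is at most $h/2$. Consider the rounds that follow the last short round, or all the rounds if none is short. Just before them, $\rho\ge2^{-h/2}$. Together they divide $\rho$ by more than $2^{h/4}$, so more than $h/4$ of them have a valid word. By the assumption on the spectrum, each of these has length at least $H$, and so multiplies $[G]$ by at most $2^{-H}$. No round increases $[G]$. Hence the gain is at most $2^{-hH/4}$. ∎

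### 2.4. What the owner can achieve

In this subsection we assume that all the positive transition probabilities are at least $\delta$. They enter the proof only through the next lemma.

**Lemma 2.4.** *Let $\eta\in(0,1]$. In a cut of a mass $\mu$, the owner can ensure that both parts lie in $[e^{-\eta}\mu/2,\ e^{\eta}\mu/2]$, using at most $4+\delta^{-1}\ln(4/\eta)$ steps.*

*Proof.* The owner plays *left* if $[W_1]+[W_2]\ge\mu/2$, and *right* otherwise. This rule preserves the inequalities $[W_1]\le\mu/2$ and $[W_4]\le\mu/2$. Set $\omega:=[W_2]+[W_3]$. Then both $\mu/2$ and $[W_1]+[W_2]$ lie between $[W_1]$ and $[W_1]+\omega$, so they differ by at most $\omega$.

Whatever the hidden history, a token that moves at random reaches each of $W_2$ and $W_3$ with probability at least $\delta$. So after each such step, both $[W_2]$ and $[W_3]$ are at most $(1-\delta)\omega$. The next value of $\omega$ is one of these two masses. After $s$ such steps, we thus have $\omega\le(1-\delta)^{s-1}\mu$.

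The owner stops after $s:=1+\lceil\delta^{-1}\ln(4/\eta)\rceil$ of them. Each part then lies between $(1-\eta/2)\mu/2$ and $(1+\eta/2)\mu/2$, which is enough. ∎

**Lemma 2.5.** *There is an absolute constant $h_0\ge14$ with the following property. Let $h\ge h_0$ belong to the spectrum of the owner's language, and let a phase begin with $[R]=\mu$. The owner can play so that, whatever the inspector does, the phase lasts at most $\delta^{-1}2^{2h^2-h}$ stages and the mass absorbed during it is at most $2^{7-h}\mu$.*

*Proof.* Let $w$ be a valid word of the owner's language with $4|w|=h$. In each attempt, the owner plays $h$ rounds with the word $w$. Consider an attempt that begins with $[R]=\nu$.

*Step 1 (exact cuts).* Suppose first that every cut gives two equal parts. Then every sort is applied to two cells of equal mass:

- for a sort that directly follows the cut of the same two cells, this is immediate;
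- for $\mathrm{least}(X_c,Y_c)$, it holds because $w$ is valid, so that every segment is balanced;
- for $\mathrm{least}(X_1,X_c)$, it holds because $s_c=x/8$ and $r_c=2^{-h-1}s_c$ for all $c$, in the notation of the proof of Lemma 2.2.

So the inspector has no influence on the masses, and (2.1) and (2.3) are equalities. The gain is $\gamma\nu$, where
$$\gamma:=2^{-1-h(h+4)}.$$
The loss is at most $(2^{-h}+2^{4-h})\gamma\nu=17\cdot2^{-h}\gamma\nu$.

*Step 2 (approximate cuts).* A tick contains at most $11$ cuts, so the attempt contains at most $1+h(11h+13)\le12h^2$ cuts. The owner performs each of them as in Lemma 2.4, with $\eta:=(\ln2)/(12h^2)$.

After $i$ cuts, the mass of every cell is within a factor $e^{i\eta}$ of its value at the same point of Step 1. This follows by induction on the instructions. A cut contributes one more factor $e^\eta$, a move adds two masses, and a sort can only exchange two cells whose masses in Step 1 are equal. All the masses are therefore within a factor $2$ of those in Step 1. Hence
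$$
\mathrm{gain}\ge\gamma\nu/2,\qquad \mathrm{loss}\le68\cdot2^{-h}\cdot\mathrm{gain}.
$$

*Step 3 (the whole phase).* The owner makes $2h/\gamma$ attempts and then finishes. The gains add up to at most $\mu$, so the losses add up to at most $68\cdot2^{-h}\mu$. Each attempt multiplies $[R]$ by at most $1-\gamma/2$, so at most $e^{-h}\mu$ remains in $R$ after the last one. The total absorbed mass is at most $69\cdot2^{-h}\mu\le2^{7-h}\mu$.

An attempt lasts $O(\delta^{-1}h^2\ln h)$ stages. So the phase lasts at most $\delta^{-1}2^{h^2+O(h)}$ stages, with absolute constants. This is at most $\delta^{-1}2^{2h^2-h}$ when $h$ is large enough. ∎

### 2.5. Asymptotic study and proof of the main theorem

**Proposition 2.6.** *Let $q$ be any transition law on $\mathcal G(\mathcal L_1,\mathcal L_2)$. Let $h\ge h_0$, $H$ and $N$ be positive integers such that*
$$h\in\operatorname{Sp}(\mathcal L_1),\qquad \operatorname{Sp}(\mathcal L_2)\cap(h/2,H)=\varnothing,\qquad N\le2^{hH/4}.$$
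*Then, for all $n\le N$ and $\lambda\in(0,1]$,*
$$
1-v_n\le2^{8-h/4}+\frac{2^{2h^2}}{n\,\delta_q(N)},
\qquad
1-v_\lambda\le2^{8-h/4}+\frac{\lambda\,2^{2h^2}}{\delta_q(N)}+e^{-\lambda N}.
$$
*If $\mathcal L_1$ and $\mathcal L_2$ are exchanged in the assumptions, the same expressions bound $v_n$ and $v_\lambda$ from above.*

*Proof.* Set $\delta:=\delta_q(N)$, and note that $\delta\le1/2$. We only estimate the payoffs of the first $N$ stages. For this purpose we may replace $q_m$, for $m>N$, by the uniform distributions on the successor sets. All the positive probabilities are then at least $\delta$.

Player 1 follows Lemma 2.5 in her own phases, and is vigilant in those of Player 2. Fix any strategy of Player 2. Let $\mu_1,\mu_2,\dots$ be the masses of $R$ at the start of those phases of Player 1 that begin by stage $N$.

Except for the opening phase of the game, $\mu_i$ is the sum of the gains in the preceding phase of Player 2. He completes at most $N$ attempts by stage $N$. Their losses are absorbed in $1^*$, so they add up to at most $1$. Lemma 2.3 gives
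$$
\sum_i\mu_i\le1+2^{3h/4}+N2^{-hH/4}\le2^{3h/4+1}. \tag{2.4}
$$

We have $1-g_m=p_m(0^*)+y_m$, where $y_m$ is the nonabsorbed mass if stage $m$ belongs to a phase of Player 1, and $y_m:=0$ otherwise. During her $i$th phase, $y_m\le\mu_i$. Moreover, $0^*$ can be entered only during her phases. Lemma 2.5 and (2.4) therefore give
$$
\max_{m\le N}p_m(0^*)\le2^{7-h}\sum_i\mu_i\le2^{8-h/4},
\qquad
\sum_{m\le N}y_m\le\frac{2^{2h^2-h}}{\delta}\sum_i\mu_i\le\frac{2^{2h^2}}{\delta}.
$$
The bound on $1-v_n$ follows. In the discounted game, each stage has weight at most $\lambda$, and the stages after $N$ have total weight at most $e^{-\lambda N}$. This gives the bound on $1-v_\lambda$.

The last assertion is proved in the same way, with the roles of the players exchanged and $g$ replaced by $1-g$. ∎

We now choose two languages whose spectra are very sparse and interlaced. Define
$$
\begin{aligned}
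\mathsf{Dbl}&:=(d_1u_2u_2)^*\,z_1\,(d_2u_1)^*\,z_2,\\
\mathsf{Exp}&:=(d_1u_3)^*\,z_1\,u_1\,(d_3\,\mathsf{Dbl})^*\,z_3,
\end{aligned}
$$
and
$$
\mathcal L_1:=\mathsf{Exp}\,(\mathsf{Exp}\,\mathsf{Exp})^*\,d_1^*,
\qquad
\mathcal L_2:=(\mathsf{Exp}\,\mathsf{Exp})^*\,d_1^*. \tag{2.5}
$$
Let $\mathcal G_0$ be the corresponding graph.

In a valid word, the number of repetitions of each loop of $\mathsf{Dbl}$ and $\mathsf{Exp}$ is forced by the letter $z_c$ that follows it. If the first two counters are $(y,0)$ with $y\ge0$, a factor $\mathsf{Dbl}$ turns them into $(2y,0)$ and has length $7y+2$. If the first three counters are $(t,0,0)$ with $t\geq0$, a factor $\mathsf{Exp}$ turns them into $(2^t,0,0)$ and has length
$$2t+3+\sum_{i<t}(7\cdot2^i+3)=7\cdot2^t+5t-4.$$
Consequently, for each $j\in\mathbb N$, the language $\mathsf{Exp}^jd_1^*$ contains exactly one valid word. Four times its length is
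$$
h_j:=4t_j+4\sum_{i<j}(7t_{i+1}+5t_i-4).
$$
The sequence $(h_j)$ is increasing, $h_j\sim32\,t_j$ as $j\to\infty$, and
$$\operatorname{Sp}(\mathcal L_1)=\{h_j:j\text{ odd}\},\qquad\operatorname{Sp}(\mathcal L_2)=\{h_j:j\text{ even}\}.$$

For $j\ge4$, let $I_j$ be the nonempty interval $[2^{t_j^3},\,t_{j+2}]$.

**Theorem 2.7.** *Let $q$ be any transition function on $\mathcal G_0$, or more generally any admissible transition law. There is a sequence $\varepsilon_j\to0$ such that, whenever $n\in I_j$ and $1/\lambda\in I_j$,*
$$
v_n,\ v_\lambda\ge1-\varepsilon_j\quad\text{if $j$ is odd},
\qquad
v_n,\ v_\lambda\le\varepsilon_j\quad\text{if $j$ is even}.
$$
*In particular, both $(v_n)$ and $(v_\lambda)$ have lower limit $0$ and upper limit $1$.*

*Proof.* Let $c$ and $\alpha$ be as in Definition 1.1. Take $j$ large, and set $h:=h_j$ and $H:=h_{j+1}$. Then $h$ belongs to the spectrum of Player 1 if $j$ is odd, and to that of Player 2 if $j$ is even. Since $h_{j-1}\le h/2$, the spectrum of the other player does not meet $(h/2,H)$.

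Let $x\in I_j$ stand for $n$ or for $1/\lambda$, and set $N:=\lceil x\ln x\rceil$. We have
$$x\le N\le x^2\le2^{2t_{j+1}}\le2^{hH/4}.$$
So Proposition 2.6 applies, and its bounds are at most
$$
2^{8-h/4}+\frac{2^{2h^2}\lceil x\ln x\rceil^{\alpha}}{c\,x}+\frac1x. \tag{2.6}
$$
As $j\to\infty$, we have $h^2=O(t_j^2)$, whereas $\log_2x\ge t_j^3$. Hence the middle term is $x^{\alpha-1+o(1)}$, uniformly over $x\in I_j$. Since $\alpha<1$, (2.6) tends to $0$ uniformly over $I_j$. ∎

**Remark 2.8.** An amount that Player 1 can guarantee in all long games is at most $\liminf v_n$, and the symmetric statement holds for Player 2. Thus, for every admissible law on $\mathcal G_0$, the maxmin is $0$ and the minmax is $1$.

## 3. Perturbations that restore convergence

### 3.1. The seven-state example

We first justify the claim made in the Introduction about the game of Ziliotto (2016a, Section 2). That game has actions $C,Q$ and public signals $D,D'$. Player 1 controls the states $0^{++},0^+$, where the payoff is $0$. Player 2 controls the states $1^{++},1^T,1^+$, where it is $1$.

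Under $C$, the signal $D'$ accompanies a return to $0^{++}$ from the first group, and to $1^{++}$ from the second. The transitions that accompany the signal $D$ are
$$0^{++}\to0^{++}\text{ or }0^+,\quad 0^+\to0^+,\quad 1^{++}\to1^T,\quad 1^T\to1^{++}\text{ or }1^+,\quad 1^+\to1^+.$$
Under $Q$, the state moves from $0^+$ to $1^{++}$ and from $1^+$ to $0^{++}$. It is absorbed in $0^*$ from $0^{++}$, and in $1^*$ from $1^{++}$ and $1^T$.

Give these transitions arbitrary positive probabilities. Among those with signal $D$ under $C$, let $a_1,b_1,b_2$ be the probabilities of $0^{++}\to0^{++}$, $0^+\to0^+$ and $1^+\to1^+$. Let $a_2$ be the geometric mean of the probabilities of $1^{++}\to1^T$ and $1^T\to1^{++}$. Set
$$\theta_i:=1-\frac{\ln b_i}{\ln a_i}.$$
The original game has $a_i=1/4$ and $b_i=1/2$, so that $\theta_1=\theta_2=1/2$.

**Proposition 3.1.** *Assume that $a_1<b_1$ and $a_2<b_2$. Then $v_\lambda(1^{++})$ converges to $1$ if $\theta_1>\theta_2$, and to $0$ if $\theta_1<\theta_2$.*

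*Proof.* We use the reduction in Ziliotto (2016a, Section 2.3). Within a group, the belief depends only on the current number of consecutive signals $D$. So each player can restrict attention to quitting when this number reaches some $n\geq1$. For Player $i$, let $\tau_n$ be the number of stages $C$ that this takes, and let $r_n$ be the probability of absorption on quitting. Set
$$f_i:=\sup_{n\ge1}\,(1-r_n)\,\mathbb E\big[(1-\lambda)^{\tau_n+1}\big].$$
Then $v_\lambda(0^{++})=f_1v_\lambda(1^{++})$ and $1-v_\lambda(1^{++})=f_2(1-v_\lambda(0^{++}))$. Hence
$$v_\lambda(1^{++})=\frac{1-f_2}{1-f_1f_2},$$
and it suffices to show that $1-f_i\asymp\lambda^{\theta_i}$. We drop the index $i$.

Since $a<b$, the probability $\pi_n$ of $n$ consecutive signals $D$ satisfies $\pi_n\asymp b^n=(a^n)^{1-\theta}$. Also, $r_n\asymp(a/b)^n=(a^n)^\theta$.

Let $\xi$ be the number of stages until the first $D'$ or the $n$th $D$, whichever comes first. We have $\xi\ge1$ and $\mathbb E[\xi]\le\sum_{k\geq0}\pi_k<\infty$. Thus $\kappa:=1-\mathbb E[(1-\lambda)^\xi]\asymp\lambda$, uniformly in $n$. The process restarts after each $D'$, so
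$$1-\mathbb E\big[(1-\lambda)^{\tau_n}\big]=\frac{\kappa}{\kappa+\pi_n(1-\lambda)^n}.$$
This quantity is at least $\lambda$. It follows that
$$1-f\asymp\inf_{n\ge1}\Big(r_n+\frac{\kappa}{\kappa+\pi_n(1-\lambda)^n}\Big).$$
If $a^n\ge\lambda$, the first term is at least a constant times $\lambda^\theta$. If $a^n<\lambda$, the second term is. For $n=\lceil\ln\lambda/\ln a\rceil$, both are $O(\lambda^\theta)$. ∎

### 3.2. The limits of Theorem 2.7

Theorem 2.7 keeps impossible transitions impossible, and requires $\alpha<1$. The first restriction cannot be removed, and the exponent cannot be taken above $1$. Part (ii) below is known [Chatterjee et al. (2025)], and we include it because the same argument gives both parts.

**Proposition 3.2.**

*(i) For every transition graph and every $\alpha>1$, there is a transition law $q$ with $\delta_q(N)\ge N^{-\alpha}/|K|$ for all $N$ such that $\Gamma(q)$ has an asymptotic value.*

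*(ii) If $q$ is a transition function with $q(k,a)(k')>0$ for all $k,a,k'$, then $\Gamma(q)$ has an asymptotic value.*

*Proof.* Say that a game has *finite memory* if its stage payoff is computed by a finite automaton that reads the actions. Such a game is a finite stochastic game with observed states. It therefore has an asymptotic value, by the theorem of Bewley and Kohlberg (1976). The same holds for any game whose stage payoffs can be approximated, uniformly over stages and action sequences, by those of games with finite memory.

(i) Select one successor in each set $E(k,a)$. At stage $m$, give each of the other successors probability $m^{-\alpha}/|K|$. Now modify this law by always taking the selected successor after stage $M$. This changes every stage payoff by at most $\sum_{m>M}m^{-\alpha}$, which tends to $0$ as $M\to\infty$.

In the modified game, each $p_m$ with $m>M$ is the image of one of finitely many vectors $p_{M+1}$ under a map from $K$ to $K$. So the belief takes finitely many values, and the modified game has finite memory.

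(ii) Let $\varepsilon$ be the smallest transition probability. Each stage contracts total variation distances between beliefs by a factor of at most $1-\varepsilon$. Thus the last $M$ actions determine $g_m$ up to $(1-\varepsilon)^M$. ∎

We do not settle the boundary case $\alpha=1$.

## 4. Extensions

### 4.1. Perturbed payoffs and observed payoffs

**Proposition 4.1.** *Let $q$ be an admissible law on $\mathcal G_0$.*

*(i) Replace $g$ by any function $g':K\times A\to\mathbb R$ such that $|g'(k,a)-g(k)|\le\varepsilon<1/2$ for all $(k,a)$. Then the values have lower limit at most $\varepsilon$ and upper limit at least $1-\varepsilon$.*

*(ii) If the payoff $g(k_m)$ is publicly announced at every stage, the values $v_n$ and $v_\lambda$ are unchanged.*

*Proof.* In (i), every value changes by at most $\varepsilon$.

For (ii), note that before absorption the announced payoff is a function of the past actions. Fix a strategy of one player that ignores the announcements, and any pure strategy of the opponent. Replace the latter by the strategy that acts as if the announcements were always those of a nonabsorbed play. The two plays coincide until absorption, after which actions do not affect payoffs. So each player can guarantee the same amount as in the state-blind game. ∎

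Part (i) gives an open set of payoffs and transition functions on $\mathcal G_0$ with no asymptotic value, which answers the Question. By (ii), Theorem 2.7 also holds in the format of the seven-state example, with two actions, two public signals, moves in turn and observed payoffs.

### 4.2. Recognizing the graphs on which the values converge

Several sufficient conditions for convergence, such as that of Proposition 3.2(ii), depend only on the graph. The next result shows that no computable criterion on the graph can distinguish even the two extreme cases.

**Theorem 4.2.** *No algorithm, given a transition graph with payoffs in $\{0,1\}$ that has one of the following two properties, decides which one it has.*

*(A) For every admissible law, $(v_n)$ and $(v_\lambda)$ converge to $1$.*

*(B) For every admissible law, both have lower limit $0$ and upper limit $1$.*

*Proof.* A two-counter machine has finitely many instructions. Each one halts, or increases a counter, or tests a counter and decreases it if it is positive, branching according to the test. It is undecidable whether such a machine halts when started with zero counters [Minsky (1967)].

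Given a machine, store its counters in counters $2$ and $3$. Encode an increase of counter $c$ by $u_c$, the zero branch of a test by $z_c$, and the positive branch by
$$d_c\,(d_cu_4)^*\,z_c\,(d_4u_c)^*\,z_4.$$
Suppose that counter $c$ equals $y\ge0$ and counter $4$ equals $0$. The assertions in this expression can be satisfied if and only if $y\ge1$. In that case the word is unique, has length $4y-1$, and turns these two counters into $y-1$ and $0$.

For each finite path in the flow chart of the machine that starts at the initial instruction, concatenate encodings of its steps, each preceded by $d_1$. The words so obtained form a regular language $\mathsf{Run}$. Keep $\mathcal L_1$ as in (2.5), and set
$$\mathcal L_2':=(\mathsf{Exp}\,\mathsf{Exp})^*\,\mathsf{Run}\;d_2^*\,d_3^*.$$
The graph $\mathcal G(\mathcal L_1,\mathcal L_2')$ is computable from the machine.

For even $j$, there is a valid word in $\mathsf{Exp}^j\,\mathsf{Run}\,d_2^*d_3^*$ if and only if the machine performs at least $t_j$ steps. This word is then unique. The counters of the machine never exceed $t_j$ during these steps, so the corresponding element $h_j'$ of the spectrum satisfies $h_j\le h_j'=O(t_j^2)$.

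*Suppose that the machine does not halt.* For large $j$, set $h:=h_j$ if $j$ is odd and $h:=h_j'$ if $j$ is even. Set $H:=h_{j+1}$, $x:=t_{j+2}$ and $N:=\lceil x\ln x\rceil$. Since $t_{j-1}^2=o(t_j)$, the spectrum of the other player does not meet $(h/2,H)$. Proposition 2.6 gives the bound (2.6) as before. This bound tends to $0$, because $h^2=O(t_j^4)=o(\log x)$. Hence (B) holds.

*Suppose that the machine halts.* Then $\operatorname{Sp}(\mathcal L_2')$ is finite. For each large odd $j$, Proposition 2.6 applies with $h:=h_j$ and every $H$. So (2.6) bounds $1-v_n$ and $1-v_\lambda$ for all large $x$, where $x=n$ or $x=1/\lambda$. Letting $x\to\infty$ and then $j\to\infty$, we obtain (A).

An algorithm that distinguishes (A) from (B) would therefore decide whether the machine halts. ∎
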